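# A converse to the PAC-MDL bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Langford derived several generalization bounds from a single description length bound, and hoped that one bound might account for them all. We prove that a layered form of their bound accounts for every bound of the form "true error ≤ training error + penalty of the hypothesis". For any finite class, loss, distribution and sample size, every valid penalty is matched by a description language up to an absolute constant factor. Earlier results of this precision assume two-sided uniform convergence, which is a much stronger hypothesis. One consequence is a sharp finite-sample form of the Vapnik–Chervonenkis criterion for one-sided convergence. Distribution-free bounds that depend arbitrarily on the sample are also matched, at each fixed hypothesis, once the sample size is squared. The square is necessary.

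*There and back again.*
–J.R.R. Tolkien

## 1 Introduction

Occam's razor says that hypotheses with short descriptions do not overfit. Blum and Langford [4] showed that this principle covers more than it appears to. In their game, Alice describes a labeling to Bob, who sees the training and test points but does not know which are which. The resulting PAC-MDL bound yields Occam, VC and PAC-Bayes bounds under different choices of language. It loses a logarithm against the best VC bound, and they leave shell bounds [7] as an open case.

Is every generalization bound a description length bound? Later work has enlarged the framework and asked which particular bounds it recovers [1, 6, 12]. To settle the question we need a converse: a way to build a language knowing nothing about a bound except that it is true. We give such a converse, with three conclusions.

1. Suppose that true error is bounded by training error plus a penalty assigned to each hypothesis. Then a description language reproduces the penalty up to an absolute constant (Theorem 5). The bound need only hold for one distribution and one sample size, and the loss may be unbounded.
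2. If the penalty is valid for all distributions and the labels are binary, then Bob can build the language from the unlabeled points alone (Corollary 4).
3. A distribution-free bound that inspects its $m$ examples in an arbitrary way is matched, at each fixed hypothesis, by a description length bound on $m^2$ examples. No smaller order suffices (Theorems 10 and 11).

### 1.1 Viewing a bound as evidence of a code

Suppose that training error is uniformly close to true error *in both directions*. Then the double sample trick can be reversed, and the Rademacher complexity of the class is small. The Bernoulli theorem of Bednorz and Latała [2] turns this into a multiscale description of the class. That route leads to the "fundamental theorem of empirical processes" of Bednorz and Martynek [3] and Talagrand [14], which characterizes the expected two-sided deviation up to constants. It is the closest predecessor of our result.

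A generalization bound controls only one direction, and the difference can be as large as possible. Take the uniform distribution on $m^3$ points, and the hypotheses that err on at most $m$ of them. None overfits by more than $1/m^2$. Yet some hypothesis errs on the entire sample, so the two-sided deviation is nearly 1. Heavy-tailed losses behave in a similar way, which is the motivation for the small-ball method [10].

Vapnik and Chervonenkis [15, 16] identified the one-sided statement as the one that governs empirical risk minimization. They characterized it asymptotically for bounded losses: the losses must be approximable *from below* by classes of small entropy. Their criterion gives no rate. To our knowledge, no characterization of the one-sided deviation up to constant factors was known. Theorem 2 and Corollary 3 supply one.

### 1.2 Stating a converse

We give Alice two freedoms. First, her message has several layers, each making a smaller correction than the one before. This is chaining written as a code, as in [1, 9]. Second, her description may be inexact. She pays the true mass of the discrepancy, and also pays for the loss that her description wrongly adds on the training set. Loss that it omits on the training set costs nothing further. This asymmetry is what handles the example above.

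Two steps let us work from a one-sided hypothesis. We run the double sample trick with a random hypothesis that depends on the split but is *independent of the double sample*. Used this way, the trick needs no control of the other direction. We then show by a deletion argument that wrongly added loss cannot be hidden by cancellation against omitted loss. The remaining steps adapt known methods, credited where they appear.

## 2 The setup

Let $D$ be a distribution on examples $z$, and let $S=(z_1,\dots,z_m)\sim D^m$. We identify a hypothesis with its loss function $f(z)$. The class $F$ is any finite set of integrable real functions, and no constant below depends on its size. Write
$$e(f)=\mathbf E_D f,\qquad \hat e(f,S)=\frac1m\sum_i f(z_i),\qquad x_\pm=\max(\pm x,0).$$
A penalty $p:F\to(0,\infty)$ is *valid* if
$$\mathbf E\max_{f\in F}\,[\,e(f)-\hat e(f,S)-p(f)\,]\le 0 .$$
The penalty may depend on $D$ and $m$.

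High-probability bounds fit this definition. For losses in $[0,1]$, the maximum has variance at most $1/(4m)$ by bounded differences. So if $e(f)\le \hat e(f,S)+p(f)$ holds for all $f$ with probability at least $1/2$, then $p+1/(2\sqrt m)$ is valid. For any loss, if the penalty $p+c\ln(1/\delta)/m$ holds with probability $1-\delta$ for every $\delta$, then integrating the tail shows that $p+c/m$ is valid.

A *layered language* has finitely many layers $j=1,\dots,J$. Layer $j$ has an amplitude $a_j>0$, a finite set of words, and a prior $P_j$ on these words. A word $\tau$ in layer $j$ has length $|\tau|=\ln(1/P_j(\tau))$ and stands for a function $u_\tau$ with values in $[-a_j,a_j]$.

A *message* $\sigma$ consists of one word $\sigma_j$ per layer and a real offset $t$. The offset is free because constants cannot overfit. The decoded function and the cost of the message are
$$g_\sigma=t+\sum_j u_{\sigma_j},\qquad c_m(\sigma)=\sum_j\left(\frac{a_j|\sigma_j|}{m}+\frac{e(u_{\sigma_j}^2)}{a_j}\right).$$
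The language assigns to $f$ the bound
$$B(f,S)=\inf_\sigma\Big[c_m(\sigma)+e(|f-g_\sigma|)+\hat e\big((g_\sigma-f)_+,S\big)\Big].$$
All three terms are nonnegative, so they cannot cancel one another. That $B$ is a correct bound is a standard calculation.

**Theorem 1** *(Layered PAC-MDL bound) For every layered language,*
$$\mathbf E\max_\sigma\,[\,e(g_\sigma)-\hat e(g_\sigma,S)-c_m(\sigma)\,]\le0,\tag{1}$$
*and hence $\mathbf E\max_f[e(f)-\hat e(f,S)-B(f,S)]\le 0$. With probability at least $1-\delta$,*
$$\forall f:\quad e(f)\le \hat e(f,S)+B(f,S)+\frac{\ln(1/\delta)}{m}\sum_j a_j .$$
*The same statements hold if $D$ is uniform on a finite list and $S$ is drawn from the list without replacement.*

*Proof.* For $|x|\le1$ we have $e^{-x}\le1-x+x^2$. So if $|u|\le a$,
$$\mathbf E\exp\Big(\frac ma\,[e(u)-\hat e(u,S)]\Big)\le\exp\Big(\frac{m\,e(u^2)}{a^2}\Big).$$
Sampling without replacement does not increase the expectation of a convex function of the sum [17, Theorem 4], so this inequality covers both cases.

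Let $\Gamma_j$ be the maximum, over words $\tau$ of layer $j$, of
$$e(u_\tau)-\hat e(u_\tau,S)-e(u_\tau^2)/a_j-a_j|\tau|/m .$$
Summing over words gives $\mathbf E e^{m\Gamma_j/a_j}\le1$. The maximum in (1) is $\Gamma=\sum_j\Gamma_j$. By convexity, $\mathbf E\exp(m\Gamma/\sum_j a_j)\le1$. Jensen's inequality gives (1), and Markov's inequality bounds the tail of $\Gamma$. The statements about $f$ follow from
$$e(f)-\hat e(f,S)=e(f-g_\sigma)+[e(g_\sigma)-\hat e(g_\sigma,S)]+\hat e(g_\sigma-f,S).\qquad\square$$

With one layer of $0/1$ losses, this gives Occam's razor in the form $e\le\hat e+e/a+a(|\sigma|+\ln\frac1\delta)/m$. Negating all the words shows that (1) also holds with $e(g_\sigma)$ and $\hat e(g_\sigma,S)$ exchanged.

## 3 The Uniform Case

We start with bounds that give every hypothesis the same penalty. The best such bound is the expected overfit of the class,
$$\Psi(F)=\mathbf E\max_{f\in F}\,[e(f)-\hat e(f,S)].$$
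Throughout, $C$ is the absolute constant of Theorem 5.

**Theorem 2** *(Uniform converse) For all $F$, $D$ and $m$,*
$$\Psi(F)\ \le\ \inf_{\text{languages}}\mathbf E\max_{f\in F}B(f,S)\ \le\ 2C\,\Psi(F).$$

The lower bound in [4] shows that the PAC-MDL bound is nearly tight on a specially constructed problem. Theorem 2 says that the layered bound is tight on every problem.

*Proof.* The first inequality is Theorem 1. For the second, apply the more general Theorem 5 (Section 4) to the constant penalty $p=\Psi(F)+\eta$, and let $\eta\to0$. □

For a class $G$, the double sample trick bounds $\Psi(G)$ by
$$\operatorname{Gap}(G)=\mathbf E_{S,S'\sim D^m}\max_{g\in G}\,[\hat e(g,S')-\hat e(g,S)].$$
In the example of Section 1.1 this estimate is useless. It can always be repaired by first discarding a small part of each loss.

**Corollary 3** *(Finite-sample Vapnik–Chervonenkis criterion) For all $F$, $D$ and $m$,*
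$$\Psi(F)\ \le\ \inf\Big[\operatorname{Gap}(\{\underline f:f\in F\})+\max_f e(f-\underline f)\Big]\ \le\ 5C\,\Psi(F),$$
*where the infimum is over all choices of integrable functions $\underline f\le f$.*

*Proof.* Since $\underline f\le f$, we have $e(f)-\hat e(f,S)\le e(f-\underline f)+e(\underline f)-\hat e(\underline f,S)$. Jensen's inequality over $S'$ gives the first claim.

For the second, take the decoded functions $g_f$ of Theorem 5 for $p=\Psi(F)+\eta$. Put
$$\underline f=\min(f,g_f)=g_f-(g_f-f)_+ .$$
Then $e(f-\underline f)\le Cp$. By (1) and part (b) of that theorem, $\mathbf E\max_f[e(\underline f)-\hat e(\underline f,S)]\le2Cp$. By the reversed form of (1) and part (a), $\mathbf E\max_f[\hat e(\underline f,S')-e(\underline f)]\le 2Cp$. Add the three estimates and let $\eta\to0$. □

### 3.1 Comparison to standard bounds

A bound that holds only for $D$ will in general need a language that depends on $D$. Distribution-free bounds can be reproduced in the original game, where Bob holds only unlabeled points.

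**Corollary 4** *Let examples be pairs $(x,y)$ with $y\in\{0,1\}$, and let $p$ be valid at sample size $m$ for every distribution. From any list $x_1,\dots,x_{2m}$, Bob can construct a language with the following property. For every labeling of the list, every training half $S$, and every $f$,*
$$B(f,S)\le 6C\,p(f),$$
*where $B$ is evaluated under the uniform distribution $\hat D$ on the labeled list.*

*Proof.* Let $D_x$ choose a uniform point of the list and an independent uniform label. Bob applies Theorem 5 to $D_x$. For every labeling, $\hat D\le2D_x$, and the empirical distribution of $S$ is at most $2\hat D\le 4D_x$. So $B(f,S)$ is at most $2c_m(\sigma_f)+6e(|f-g_f|)$, evaluated under $D_x$. Now use part (a). □

In this game, test error minus training error equals $2[e(f)-\hat e(f,S)]$, with $e$ taken under $\hat D$. So Theorem 1 returns the original penalty, up to a constant, as a transductive bound.

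The corollary applies to the VC penalty $O(\sqrt{d/m})$, with no logarithm. It also applies to PAC-Bayes penalties for any finite set of stochastic classifiers, and to norm-based penalties for margin losses. Penalties that depend on $D$, such as shell penalties defined by the histogram of true errors, fall under Theorem 5 directly.

## 4 The General Case

We now state the main result.

**Theorem 5** *(Converse to the PAC-MDL bound) There is an absolute constant $C$ with the following property. For all $F$, $D$, $m$ and every valid penalty $p$, there are a layered language and messages $\sigma_f$, decoding to functions $g_f$, such that*

*(a) $c_m(\sigma_f)+e(|f-g_f|)\le C\,p(f)$ for every $f\in F$;*

*(b) $\mathbf E\max_f\,[\,\hat e((g_f-f)_+,S)-C\,p(f)\,]\le0$.*

*In particular, $\mathbf E\max_f\,[B(f,S)-2C\,p(f)]\le0$.*

The maximum is inside the expectation, so the comparison holds even for a hypothesis chosen after seeing the sample. There is no additive term, so fast rates are preserved.

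We first extract a prior from the penalty, then round it to codewords, and finally control the training term.

A *scale* is a number $a=2^k$ with $k\in\mathbb Z$. Put $\phi_a(x)=\min(x^2/a^2,1)$, and for vectors put $\phi_a(x)=\sum_i\phi_a(x_i)$. We will use
$$\phi_a(x+y)\le2\phi_a(x)+2\phi_a(y),\qquad \phi_{a/2}\le4\phi_a,\qquad\sum_a a\,\phi_a(x)\le4\|x\|_1 .\tag{2}$$
The last inequality comes from summing separately over $a\le|x_i|$ and $a>|x_i|$.

### 4.1 From a penalty to a prior

Let $\xi$ denote a vector of independent uniform signs. We use one deep result, the Bernoulli theorem [2] combined with the majorizing measure theorem [13, 14].

**Fact.** *There is an absolute constant $L$ with the following property. Let $T\subset\mathbb R^n$ be finite, and let $b(T)=\mathbf E\max_{t\in T}\langle\xi,t\rangle$. There are sets $T_0,T_1,\ldots\subset\mathbb R^n$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$, and a decomposition $t=t'+t''$ of each $t\in T$, such that*
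$$\|t'\|_1\le L\,b(T),\qquad\sum_{k\ge0}2^{k/2}\operatorname{dist}_2(t'',T_k)\le L\,b(T).$$

We need a version for a prescribed distribution on $T$. For a finitely supported random vector $X$, let $w(X)$ be the maximum of $\mathbf E\langle\xi,X\rangle$ over all couplings of $X$ with $\xi$. With $X^*$ an independent copy of $X$, let
$$M_a(X)=\mathbf E_X\big[-\ln\mathbf E_{X^*}e^{-\phi_a(X-X^*)}\big].$$
The next lemma is a reformulation of the Fact. It uses the passage to type classes that Liu [8] applied to Gaussian processes.

**Lemma 6** $\ \sum_a a\,M_a(X)\le144L\,w(X)$.

*Proof.* Define
$$R_a(X)=\inf_Y\,[\,I(X;Y)+\mathbf E\phi_a(X-Y)\,],$$
where $Y$ ranges over finitely supported vectors coupled with $X$, and $I$ is mutual information in nats.

*Step 1: $M_a\le4R_a$.* Given $Y$, draw $\bar X$ from the conditional law of $X$, independently of $X$. Then $\bar X$ has the same law as $X$. The Gibbs variational inequality, data processing and (2) give
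$$M_a(X)\le I(X;\bar X)+\mathbf E\phi_a(X-\bar X)\le I(X;Y)+4\,\mathbf E\phi_a(X-Y).$$

*Step 2: if $X$ takes values in $T$, then $\sum_a aR_a(X)\le36L\,b(T)$.* Put $\beta=Lb(T)$. Decompose $X=X'+X''$ as in the Fact, and let $\Delta_k=\operatorname{dist}_2(X'',T_k)$.

For $a>\beta$, let $Y$ be the point of $T_0$. Then
$$R_a(X)\le2\mathbf E\phi_a(X')+2\beta^2/a^2 .$$
For $a\le\beta$, let $k(a)$ be the least $k$ with $\Delta_k\le a2^{k/2}$, and let $Y$ be a point of $T_{k(a)}$ nearest to $X''$. Giving each point of $T_k$ the weight $2^{-k-1}/|T_k|$ shows that $Y$ has entropy at most $2\,\mathbf E2^{k(a)}$. Hence
$$R_a(X)\le2\mathbf E\phi_a(X')+4\,\mathbf E2^{k(a)} .$$
If $k(a)=k\ge1$, then $a<\Delta_{k-1}2^{-(k-1)/2}$. Summing a geometric series for each $k$ gives
$$\sum_{a\le\beta}a\,2^{k(a)}\le2\beta+4\sum_{k\ge1}2^{(k-1)/2}\Delta_{k-1}\le6\beta .$$
Together with (2), this yields $\sum_a aR_a(X)\le8\beta+4\beta+24\beta$.

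*Step 3: replacing $b(T)$ by $w(X)$.* Both $M_a(X)$ and $w(X)$ are continuous in the probabilities on a fixed support, so we may assume these are rational. Let $N$ be a multiple of their denominators. Let $T$ be the set of sequences $(x^1,\dots,x^N)$ whose empirical distribution is the law of $X$, and let $\mathbf X$ be uniform on $T$.

Choose an element of $T$ maximizing $\langle\xi,t\rangle$, and look at a uniformly random one of its $N$ blocks. That block has the law of $X$, and the corresponding block of signs is uniform. So $b(T)\le Nw(X)$.

For any $\mathbf Y=(Y^1,\dots,Y^N)$,
$$I(\mathbf X;\mathbf Y)\ge\ln|T|-\sum_lH(X^l\mid Y^l)=\sum_lI(X^l;Y^l)-\big(NH(X)-\ln|T|\big).$$
The last bracket is $o(N)$ by Stirling's formula, so $R_a(\mathbf X)\ge NR_a(X)-o(N)$. Apply Step 2 to $\mathbf X$, keep any finite set of scales, divide by $N$, and let $N\to\infty$. This gives $\sum_a aR_a(X)\le36Lw(X)$, and Step 1 finishes the proof. □

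We now use the validity of $p$. For independent $z,z'\sim D$, put $\tilde f(z,z')=f(z)-f(z')$. For a distribution $\pi$ on $F$, define
$$d_a(f,h)=m\,\mathbf E\phi_a(\tilde f-\tilde h),\qquad K_a(f,\pi)=-\ln\sum_{h\in F}\pi(h)e^{-d_a(f,h)}.$$
Think of $K_a(f,\pi)$ as the length of a description of $f$ at resolution $a$.

**Lemma 7** *If $p$ is valid, then for every finite set $\mathcal A$ of scales there is a prior $\pi$ such that*
$$\forall f:\quad\sum_{a\in\mathcal A}a\,K_a(f,\pi)\le576L\,m\,p(f).$$

*Proof.* Fix any distribution $\rho$ on $F$. Draw $m$ independent pairs $(z_i,z_i')$ from $D^2$. Given the pairs, let $X=(\tilde f(z_i,z_i'))_{i\le m}$ with $f\sim\rho$, and couple $f$ with signs $\xi$ so as to attain $w(X)$. The couplings of $\rho$ with $\xi$ form a fixed polytope, so taking its first optimal vertex is a measurable choice.

Let $S$ contain $z_i'$ when $\xi_i=1$ and $z_i$ otherwise. Conditional on the pairs, $\xi$ is uniform, so $S\sim D^m$. Conditional on the pairs, $f$ has law $\rho$, so $f$ is independent of the pairs. We have
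$$m\,\hat e(f,S)=\frac12\sum_i\big(f(z_i)+f(z_i')\big)-\frac12\langle\xi,X\rangle .$$
By this independence, the first term on the right has expectation exactly $m\,\mathbf E_\rho e(f)$. Validity therefore gives
$$\mathbf E_{\text{pairs}}\,w(X)=2m\,\mathbf E[e(f)-\hat e(f,S)]\le2m\,\mathbf E_\rho\, p(f).\tag{3}$$

Next we average out the pairs by convexity, as in [3, 14]. Since $e^{-x}\le1-x/2$ on $[0,1]$, fixed $f$ and $h$ satisfy
$$\mathbf E_{\text{pairs}}\exp\Big(-\sum_i\phi_a\big((\tilde f-\tilde h)(z_i,z_i')\big)\Big)\le e^{-d_a(f,h)/2}.$$
Jensen's inequality, applied to $-\ln$ and then to the square root, gives
$$\mathbf E_{\text{pairs}}M_a(X)\ge\mathbf E_{f\sim\rho}\big[-\ln\mathbf E_{h\sim\rho}e^{-d_a(f,h)/2}\big]\ge\tfrac12\,\mathbf E_{f\sim\rho}K_a(f,\rho).$$
Combining this with Lemma 6 and (3), the quantity
$$\mathbf E_{f\sim\rho}\Big[\sum_{a\in\mathcal A}aK_a(f,\pi)-576Lm\,p(f)\Big]$$
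is at most zero when $\pi=\rho$. It is linear in $\rho$, and continuous and convex in $\pi$. By the minimax theorem, a single $\pi$ makes it at most zero for all $\rho$. □

### 4.2 From a prior to codewords

We must round with no additive loss, because an extra bit at scale $a$ costs $a/m$ and the scales are unbounded.

**Lemma 8** *Fix $a$ and $\pi$, and write $d=d_a$ and $K=K_a(\cdot,\pi)$. There are a map $q:F\to F$ and a prior $P$ such that, for every $f$,*
$$\ln\frac1{P(q(f))}\le2K(f),\qquad d(f,q(f))\le32K(f).$$

*Proof.* Scan $F$ in increasing order of $K$. If some previously kept $g$ has $d(f,g)\le32K(f)$, set $q(f)=g$. Otherwise keep $f$ and set $q(f)=f$. Separately, assign every element of $F$ to a nearest kept element, and let $P(g)$ be the $\pi$-mass assigned to $g$. Since $K(q(f))\le K(f)$, it suffices to show that $P(g)\ge e^{-2K(g)}$ for each kept $g$.

Let $g\ne g'$ be kept, and let $k=\max(K(g),K(g'))$, so that $d(g,g')>32k$. From $\min(x,1)\le2(1-e^{-x})$ we get
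$$\mathbf E_{h\sim\pi}\min(d(g,h),1)\le2K(g),$$
and likewise for $g'$. By (2), $\min(d(g,g'),1)\le8k$. This forces $k\ge1/8$.

Any $h$ assigned to $g'$ has $d(g,g')\le2d(g,h)+2d(h,g')\le4d(g,h)$. Therefore
$$d(g,h)>8k\ge K(g)+\ln2 .$$
This holds for every $h$ not assigned to $g$. Writing $\kappa=e^{-K(g)}$, the definition of $K$ gives $\kappa\le P(g)+(1-P(g))\kappa/2$. Thus $P(g)\ge\kappa/(2-\kappa)\ge\kappa^2$. □

### 4.3 Removing cancellation

Validity will control the signed residual $g_f-f$ on the sample, but part (b) concerns its positive part. The next lemma bridges the two. Its deletion step is modeled on the leave-one-out argument for support vectors [16].

**Lemma 9** *Suppose that functions $r_f$ and numbers $v(f)$ satisfy $e(|r_f|)\le v(f)$ for all $f\in F$, and*
$$\mathbf E\max_f\,[\hat e(r_f,S)-e(r_f)-v(f)]\le0 .$$
*Then $\mathbf E\max_f\,[\hat e((r_f)_+,S)-4v(f)]\le0$.*

*Proof.* Fix an order on $F$. For $I\subseteq[m]$, let $f_I$ be the first maximizer of the score
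$$\sum_{i\in I}(r_f)_+(z_i)-2m\,v(f),$$
and write $r^I=r_{f_I}$. Choose $I$ uniformly at random, independently of $S$.

Suppose that $i\in I$ and $r^I(z_i)<0$. Deleting $i$ leaves the score of $f_I$ unchanged and raises no other score, so $f_{I\setminus i}=f_I$. Also, $f_{I\setminus i}$ is independent of the pair $(z_i,\mathbf 1_{i\in I})$. Therefore
$$\mathbf E\big[\mathbf 1_{i\in I}\,r^I_-(z_i)\big]\le\mathbf E\big[\mathbf 1_{i\in I}\,r^{I\setminus i}_-(z_i)\big]=\tfrac12\,\mathbf E\,e(r^{I\setminus i}_-)=\mathbf E\big[\mathbf 1_{i\notin I}\,e(r^I_-)\big].\tag{4}$$
Now write
$$\sum_{i\in I}r^I_+(z_i)=\sum_{i\in I}\big(r^I(z_i)-e(r^I)\big)+|I|\,e(r^I)+\sum_{i\in I}r^I_-(z_i).\tag{5}$$
For each fixed $I$, Jensen's inequality over the examples outside $I$ and the hypothesis of the lemma give
$$\mathbf E\max_f\Big[\sum_{i\in I}\big(r_f(z_i)-e(r_f)\big)-m\,v(f)\Big]\le0 .$$
So the first term on the right of (5) has expectation at most $m\,\mathbf Ev(f_I)$. By (4), the other two terms together have expectation at most
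$$\mathbf E\big[\,|I|\,v(f_I)+(m-|I|)\,v(f_I)\big]=m\,\mathbf Ev(f_I).$$
Hence the maximum score has expectation at most zero. Jensen's inequality over $I$ now gives $\mathbf E\max_f[\frac m2\hat e((r_f)_+,S)-2m\,v(f)]\le0$. □

### 4.4 Assembling the language

The layers are clipped differences of successive approximations, following Talagrand's method of chaining with truncation [14].

*Proof of Theorem 5.* Choose a scale $a_0$ so large that, for every $f$,
$$a_0\,\mathbf E\phi_{a_0}(\tilde f)+5\,\mathbf E\big[|\tilde f|\,\mathbf 1_{|\tilde f|>a_0/4}\big]\le p(f).$$
This is possible by dominated convergence, since $a\phi_a(x)\le|x|$. Put $a_j=2^{-j}a_0$, and choose $J\ge2$ with $a_J\ln|F|\le m\min_f p(f)$.

Apply Lemma 7 to the scales $a_1,\dots,a_{J-1}$, and then apply Lemma 8 at each of them to obtain $q_j$ and $P_j$. Let $q_0(f)=0$, with $P_0$ concentrated on the zero function. Let $q_J(f)=f$, with $P_J$ uniform on $F$. For a given $f$, write
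$$f_j=q_j(f),\qquad\ell_j=\ln\frac1{P_j(f_j)},\qquad\delta_j=d_{a_j}(f,f_j).$$
Our choices give
$$\Lambda(f):=\frac1m\sum_{j=0}^Ja_j(\ell_j+\delta_j)\le(34\cdot576L+2)\,p(f).\tag{6}$$

*The language.* Layer $j\in\{1,\dots,J\}$ has amplitude $a_j$. Its words are the pairs $(h,h')$ in the support of the prior $P_{j-1}\times P_j$. For such a word, let $U(z,z')$ be $\tilde h'-\tilde h$ clipped to $[-a_j,a_j]$. The word stands for $u(z)=\mathbf E_{z'}U(z,z')$.

The message $\sigma_f$ has offset $e(f)$ and words $(f_{j-1},f_j)$. Call the corresponding functions $U_j$ and $u_j$.

*The cost.* Word $j$ has length $\ell_{j-1}+\ell_j$. By Jensen's inequality and (2),
$$\frac{e(u_j^2)}{a_j}\le\frac{\mathbf EU_j^2}{a_j}=a_j\,\mathbf E\phi_{a_j}(\tilde f_j-\tilde f_{j-1})\le\frac{2a_j\delta_j+4a_{j-1}\delta_{j-1}}m .$$
Summing over layers gives $c_m(\sigma_f)\le6\Lambda(f)$.

*The discrepancy.* Fix $(z,z')$, and call $j\in\{0,\dots,J\}$ *bad* if $|\tilde f-\tilde f_j|>a_j/4$ there. If neither $j-1$ nor $j$ is bad, then $|\tilde f_j-\tilde f_{j-1}|\le3a_j/4$, so $U_j$ is not clipped. There are three cases.

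- If no index is bad, then $\sum_jU_j$ telescopes to $\tilde f$.
- If the first bad index is $j\ge1$, then $\sum_{i<j}U_i=\tilde f_{j-1}$, and
$$\Big|\tilde f-\sum_iU_i\Big|\le\frac{a_{j-1}}4+\sum_{i\ge j}a_i\le\frac52a_j\le40\,a_j\,\phi_{a_j}(\tilde f-\tilde f_j).$$
- If $0$ is bad, then $|\tilde f-\sum_iU_i|\le|\tilde f|+a_0\le5|\tilde f|$.

Since $f-g_f=\mathbf E_{z'}[\tilde f-\sum_jU_j]$, we obtain $e(|f-g_f|)\le40\Lambda(f)+p(f)$. With (6), this proves (a) for an absolute constant $C_0$.

*The training term.* Let $r_f=g_f-f$. Then
$$\hat e(r_f,S)-e(r_f)=[\hat e(g_f,S)-e(g_f)]+[e(f)-\hat e(f,S)].$$
The reversed form of (1) controls the first bracket with penalty $c_m(\sigma_f)\le C_0p(f)$. Validity controls the second with penalty $p(f)$. So Lemma 9 applies with $v=(C_0+1)p$, and both parts hold with $C=4(C_0+1)$. □

## 5 Comparison to bounds that inspect the sample

Some bounds compute their penalty from the data, as the observable shell bound does. To cover them all, let the losses lie in $[0,1]$, and call any function $V(f,S)\in[0,1]$ a *distribution-free bound* if
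$$\forall D:\quad\Pr_{S\sim D^m}\big(\exists f:\ e(f)>V(f,S)\big)\le1/8 .$$
Its *slack* at $f$ under $D$ is $s(f)=\mathbf E\,(V(f,S)-e(f))_+$.

**Theorem 10** *For every distribution-free bound on $m$ examples and every $D$, there is a layered language whose bound on $n=m^2$ examples satisfies*
$$\forall f:\quad\mathbf E_{S'\sim D^n}B(f,S')\le4C\Big(s(f)+\frac1m\Big).$$

The square comes from the birthday paradox. A similar loss appears in the work of Dughmi and Pour [5] on certifiable learning guarantees.

*Proof.* Draw a pool of $n+m$ examples from $D$. Let $S$ consist of $m$ random distinct positions of the pool, and let $S'$ be the rest. Then $S$ and $S'$ are independent samples from $D$.

The bound $V$ is correct for the uniform distribution on the pool, and $m$ draws with replacement hit distinct positions with probability at least $1/2$. So with probability at least $3/4$, every $f$ has pool average at most $V(f,S)$. The pool average is at least $\hat e(f,S')-1/m$. Therefore
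$$W=\max_f\,[\hat e(f,S')-V(f,S)]$$
exceeds $1/m$ with probability at most $1/4$.

Call $S$ *good* if $\Pr(W>1/m\mid S)\le1/2$. By Markov's inequality, $S$ is good with probability at least $1/2$. Given $S$, the variance of $W$ is at most $1/(4n)$, and a mean lies within one standard deviation of any median. So $\mathbf E[W\mid S]\le2/m$ for good $S$.

Average over good $S$, using Jensen's inequality and $\mathbf E[V(f,S)\mid\text{good}]\le e(f)+2s(f)$. This gives
$$\mathbf E_{S'}\max_f\,[\hat e(f,S')-e(f)-2s(f)-2/m]\le0 .$$
That is, $2s+2/m$ is a valid penalty for the class $-F$ at sample size $n$. Apply Theorem 5(a) and negate the language. For a fixed $f$, the training term in $B$ has expectation at most $e(|f-g_f|)$, and the claim follows. □

### 5.1 Lower bound

**Theorem 11** *Theorem 10 fails, whatever the constant, if $m^2$ is replaced by any $n(m)=o(m^2)$.*

*Proof.* Let $k$ be even, let $F$ consist of all $0/1$ functions on $[k]$, and let $D_0$ be uniform. For each fixed $\epsilon>0$, there is a test on $m=O_\epsilon(\sqrt k)$ examples with the following behavior [11]. It accepts $D_0$ with probability at least $1-\epsilon$, and accepts any distribution at total variation distance more than $\epsilon$ from $D_0$ with probability at most $1/8$. We may take $m\ge\sqrt k$.

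Let $V(f,S)=\min(1,\mathbf E_{D_0}f+\epsilon)$ if the test accepts, and let $V(f,S)=1$ otherwise. This is a distribution-free bound, and its slack under $D_0$ is at most $2\epsilon$ for every $f$.

For large $k$ we have $n(m)\le k/2$. Suppose some language gave every $f$ a message with $c_n(\sigma)+e(|f-g_\sigma|)<1/6$ under $D_0$. Let $S$ be a random half of $[k]$. Since $c_{k/2}\le c_n$ and $\hat e(|f-g_\sigma|,S)\le2e(|f-g_\sigma|)$, we would have $B(f,S)<1/2$ for all $f$ and $S$. But the indicator of the complement of $S$ has $e(f)-\hat e(f,S)=1/2$, contradicting Theorem 1 for sampling without replacement.

So in every language, some $f$ has bound at least $1/6$ on every sample of size $n$. Taking $\epsilon$ small and then $k$ large proves the theorem. □

## 6 Discussion

The results can be read in three ways.

1. **Completeness.** Among bounds that assign a penalty to each hypothesis, the layered PAC-MDL bound is universal. No other proof technique can improve on it by more than a constant factor.
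2. **Characterization.** The expected overfit of a class is determined, up to a constant, by the cost of describing its losses. The asymptotic criterion of Vapnik and Chervonenkis has a sharp form at every sample size, for unbounded losses as well.
3. **The value of inspecting the data.** A bound can beat description length by testing which distribution it faces. At fixed hypotheses, no use of the data saves more than a square root in the sample size.

The theorems have limits. The constant is large, and the construction is not computationally efficient. Theorem 10 compares bounds at fixed hypotheses, whereas Theorem 5 also covers hypotheses selected from the sample. Neither theorem addresses guarantees that apply only to the output of one algorithm, such as stability bounds. Whether those have a complete description of their own remains open.
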